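\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\avg}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Optimal Rates for Learning the\\ Partial Area Under the ROC Curve}
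\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial AUC is the average height of the ROC curve between two false positive rates $\alpha<\beta$. For $m$ positive and $n$ negative examples, and scoring functions whose level sets have VC dimension $d$, Narasimhan and Agarwal proved a generalization bound of order $\sqrt{d\ln(m)/m}+(\beta-\alpha)^{-1}\sqrt{d\ln(n)/n}$. We determine, up to absolute constants and for every range $[\alpha,\beta]$, the worst-case rates of both uniform convergence and learning. The two rates differ.

For $\alpha\le 1/2$, uniform convergence holds at the rate $\sqrt{d/m}+(\beta-\alpha)^{-1}\sqrt{\beta d\ln(e/\beta)/n}$, and in the worst case no learner that returns a member of the class does better. Our main result is an improper learner whose excess risk, with ties broken at random, is of order $\sqrt{d/m}+\sqrt{d/(n\beta)}$. This has no logarithmic factor and does not depend on the width $\beta-\alpha$, and it is optimal for every class with $d\ge3$. For $\alpha>1/2$ we find the optimal rate as well; there a logarithm cannot be avoided. All these rates hold with the optimal dependence on the confidence level.
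\end{abstract}

\section{Introduction}
\label{sec:intro}
A scoring function is usually operated on only a small part of its ROC curve. In biometric screening the false positive rate (FPR) must stay below some small $\beta$, and in medical imaging it may have to lie in a narrow band $[\alpha,\beta]$. The partial AUC measures performance on that part of the curve alone. It involves only the highest ranked negative instances, so one expects it to need more data than the full AUC. This paper determines how much more.

Along with their support vector algorithms for this measure, Narasimhan and Agarwal \cite{NA} proved a uniform convergence theorem. If the level sets of a class $\F$ have VC dimension $d$, then with probability $1-\delta$ over $m$ positive and $n$ negative examples, the population and empirical partial AUC risks of all $f\in\F$ satisfy
\begin{equation}
R(f)\le \hR(f)+K\bigg(\sqrt{\frac{d\ln m+\ln(1/\delta)}{m}}+\frac1{\beta-\alpha}\sqrt{\frac{d\ln n+\ln(1/\delta)}{n}}\bigg).
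\label{eq:NA}
\end{equation}

We first give the sharp form of this theorem. The factor $\ln m$ disappears, $\ln n$ becomes $\ln(e/\beta)$, and the second term gains a factor $\sqrt\beta$. What remains is necessary, not only for uniform convergence but for every learner that is \emph{proper}, meaning that it returns a member of $\F$.

Our main result (Theorem~\ref{thm:main}) is that these remaining losses are not intrinsic to the partial AUC. We construct a learner whose output $g$ satisfies, with probability $1-\delta$,
\begin{equation}
R(g)\le\inf_{f\in\F}R(f)+K\bigg(\sqrt{\frac{d+\ln(1/\delta)}{m}}+\sqrt{\frac{d+\ln(1/\delta)}{n\beta}}\bigg).
\label{eq:intro}
\end{equation}
When $\alpha\le1/2$ we prove a matching lower bound for every class with $d\ge3$. An arbitrarily narrow range ending at $\beta$ is therefore no harder to learn than $[0,\beta]$. Table~\ref{tab:rates} compares the sample sizes. We also settle the ranges with $\alpha>1/2$.

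\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{Positives} & \textbf{Negatives}\\\hline
From Eq.~\eqref{eq:NA} \cite{NA} & $O\big(\frac{d}{\epsilon^2}\ln\frac d\epsilon\big)$ & $O\big(\frac{d}{\gamma^2\epsilon^2}\ln\frac{d}{\gamma\epsilon}\big)$\\
Proper learners, worst class (Theorems~\ref{thm:uc} and~\ref{thm:proper}) & $\Theta\big(\frac d{\epsilon^2}\big)$ & $\Theta\big(\frac{\beta d}{\gamma^2\epsilon^2}\ln\frac e\beta\big)$\\
All learners, every class (Theorems~\ref{thm:main} and~\ref{thm:lower}) & $\Theta\big(\frac d{\epsilon^2}\big)$ & $\Theta\big(\frac{d}{\beta\epsilon^2}\big)$\\\hline
\end{tabular}
\caption{Examples needed for small excess risk $\epsilon$ at constant confidence, for $\alpha\le1/2$, $d\ge3$ and $\gamma=\beta-\alpha$.}
\label{tab:rates}
\end{table}

The dependence on the width is removed by making the ROC curve concave, since a concave curve is insensitive to small relative errors in the FPR. The logarithm is harder to remove. We approximate the top region of the best scoring function at a sequence of scales, which splits it into layers of geometrically decreasing positive mass. We then recalibrate the score separately on each layer. After this step, a layer with little positive mass contributes correspondingly little to the cost in false positives, and the estimation errors of the layers form a convergent series.

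These are statistical results: the learner uses exhaustive search. It also relies on the usual convention that ties are broken at random, and its scores may be randomized (Section~\ref{sec:setting}).

\subsection{Related Work}
Generalization bounds for the full AUC appear in \cite{Agarwal05}, and criteria for the top of a ranking are analyzed in \cite{CV07}. The closest result to ours is Eq.~\eqref{eq:NA}. Kar et al.\ \cite{Kar14} prove uniform convergence for partial AUC surrogates, and Maurer and Pontil \cite{MP20} treat weighted areas under the ROC curve through Gaussian and Rademacher averages. Bounds for one-way and two-way partial AUC objectives are given in \cite{Yang22,Shao22,Jiang25}. The latest of these, by Jiang et al.\ \cite{Jiang25}, is a local Rademacher bound for a surrogate on $[0,\beta]$, with a complexity term of order $\widetilde O(1/m+1/(n\beta))$. Theorem~\ref{thm:uc} contains a fast rate of this kind for the discrete risk, while Theorem~\ref{thm:lower} shows that the excess risk cannot decay so fast. We know of no earlier bound that is free of the width, or that is tight in $\beta$ up to constants.

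A single point of the ROC curve is the subject of Neyman--Pearson classification \cite{SN05,RT11,KK24}. In that setting Rigollet and Tong \cite{RT11} use convexity to pay for a tightened FPR constraint, and Lemma~\ref{lem:shift} is a version of their idea. Replacing an ROC curve by its convex hull is standard \cite{PF01}, and amounts to isotonic regression \cite{FN07}.

For binary classification with small optimal error, Hanneke, Larsen and Zhivotovskiy \cite{HLZ24} showed that proper learners lose a logarithmic factor. Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} recently gave an optimal improper learner. Our logarithmic separation is an analogue for ranking. A scoring function must provide nested classifiers for a continuum of cost ratios, which a guarantee for one classifier does not supply, and our proof does not use these results. We use Hanneke's optimal realizable learner \cite{Hanneke16}, and we take from Hopkins et al.\ \cite{HKLM22} the device of running a realizable learner on all labelings of a sample.

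\subsection{Paper organization}
Section~\ref{sec:prelims} fixes the setting and recalls two known theorems. Section~\ref{sec:uc} gives the sharp generalization bound and the limits of proper learning. Section~\ref{sec:main} develops the layered learner, Section~\ref{sec:right} treats $\alpha>1/2$, and Section~\ref{sec:lower} gives the matching lower bound. Proofs omitted from the text are in the appendix.

\section{Preliminaries and Background}
\label{sec:prelims}
\subsection{Problem Setting}
\label{sec:setting}
Let $P$ and $Q$ be the distributions of positive and negative instances on a space $X$. We observe independent iid samples of sizes $m$ and $n$ from them, with empirical measures $\hP$ and $\hQ$. We write $\mu h=\int h\,d\mu$. For $0\le\alpha<\beta\le1$, put
\[
\gamma=\beta-\alpha,\qquad v=\min\{\beta,1-\alpha\},\qquad N=\min\{m,n\beta\},\qquad \avg{\varphi}=\frac1\gamma\int_\alpha^\beta\varphi(u)\,du .
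\]
Throughout, $0<\delta\le1/8$, and $K,c$ are positive absolute constants that may change between occurrences. We make the usual measurability assumptions of VC theory.

\textbf{Partial AUC.} The \emph{threshold tests} of a scoring function $f:X\to\R$ are the functions
\[
h=\1(f>t)+\nu\,\1(f=t),\qquad t\in[-\infty,\infty],\ \nu\in[0,1].
\]
They are totally ordered pointwise. For $u\in[0,1]$ there is a largest one with $Qh\le u$. We call it $h_{f,u}$; it satisfies $Qh_{f,u}=u$. The ROC curve and the partial AUC risk are
\[
\ROC_f(u)=Ph_{f,u},\qquad R(f)=1-\avg{\ROC_f}.
\]
Thus ties are broken at random, or equivalently the curve is interpolated linearly. The empirical risk $\hR(f)$ is defined in the same way from $\hP,\hQ$. When there are no ties and $n\alpha,n\beta$ are integers, as is assumed in the proof of Eq.~\eqref{eq:NA}, these are the risks of \cite{NA}.

\textbf{Capacity.} The \emph{level sets} of $f$ are the sets $\{f>t\}$ and $\{f\ge t\}$. Let $d\ge1$ be the VC dimension of the level sets of all $f\in\F$. Both kinds of level set have the same traces on finite sets, so this is the parameter in Eq.~\eqref{eq:NA}. The class $\F_{\rm lin}$ of linear functions on $\R^{d-1}$ has dimension $d$. We write
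\[
\ell(p)=d\ln(e/p)+\ln(1/\delta),\qquad D=\ell(1)=d+\ln(1/\delta).
\]

\textbf{Learners.} A learner knows $\F,\alpha,\beta,\delta$ and may be randomized. The \emph{excess risk} of its output $g$ is $R(g)-\inf_{f\in\F}R(f)$. We allow $g$ to be a function of $(x,\xi)$, where the \emph{seed} $\xi$ is uniform on $[0,1)$ and drawn independently for each instance. Our lower bounds permit seeds. Our upper bounds need them only if $Q(f=t)>0$ for some $f\in\F$ and some $t$.

\subsection{Background on Relative Deviations and Realizable Learning}
Besides Sauer's lemma and the Chernoff--Hoeffding bounds, we use two published results. In this subsection $\cC$ is any class of sets of VC dimension at most $d$, and $\hmu$ is the empirical measure of $s$ iid draws from an arbitrary distribution $\mu$.

\begin{theorem}[Li, Long and Srinivasan \cite{LLS01}]
\label{thm:lls}
Let $p\in(0,1]$ and $\eta\in(0,1)$. If $s\eta^2p\ge K(d\ln(e/p)+\ln(1/\delta))$, then with probability at least $1-\delta$, every $C\in\cC$ satisfies $|\hmu(C)-\mu(C)|\le\eta(\hmu(C)+\mu(C)+p)$.
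\end{theorem}

\begin{theorem}[Hanneke \cite{Hanneke16}]
\label{thm:hanneke}
There is a map from labeled samples consistent with $\cC$ to sets with the following property. For every $\mu$ and $C\in\cC$, given $s$ iid draws from $\mu$ labeled by $\1_C$, with probability at least $1-\delta$ it returns a set $B$ with $\mu(B\triangle C)\le K(d+\ln(1/\delta))/s$.
\end{theorem}

We need Theorem~\ref{thm:lls} inside a set of small measure, where the logarithm is smaller. Appendix~\ref{app:local} derives the following form by conditioning.

\begin{lemma}
\label{lem:local}
Let $A$ be a fixed set with $\mu(A)\le a$, let $0<p\le\min\{a,1\}$, and let $0<\eta\le1/2$. If $s\eta^2p\ge K(d\ln(ea/p)+\ln(1/\delta))$, then with probability at least $1-\delta$, every $h\in\conv\{\1_{A\cap C}:C\in\cC\}$ satisfies
\begin{equation}
|\hmu h-\mu h|\le\eta\big(\min\{\mu h,\hmu h\}+p\big).
\label{eq:rel}
\end{equation}
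\end{lemma}

\section{Generalization Bound for Partial AUC}
\label{sec:uc}
The natural first candidate for a learner is empirical risk minimization over $\F$. We find its worst-case rate, and show that no proper learner improves on it.

\subsection{Tight Uniform Convergence Bound}
Let $\omega_s(p)=\sqrt{p\,\ell(p)/s}+\ell(p)/s$.

\begin{theorem}
\label{thm:uc}
With probability at least $1-\delta$, for all $f\in\F$ and all $0\le\alpha<\beta\le1$,
\begin{equation}
|R(f)-\hR(f)|\le K\bigg(\sqrt{\frac{d+\ln(1/\delta)}m}+\frac{\sqrt v}{\beta-\alpha}\sqrt{\frac{d\ln(e/v)+\ln(1/\delta)}{n}}\bigg).
\label{eq:uc}
\end{equation}
On the same event, for every $r\in(0,1]$ with $r\ge\min\{R(f),\hR(f)\}$,
\begin{equation}
|R(f)-\hR(f)|\le K\big(\omega_m(r)+\omega_n(\alpha+\gamma r)/\gamma\big).
\label{eq:uc-local}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:uc}. On $[0,\beta]$, Eq.~\eqref{eq:uc} becomes informative once $n$ is of order $(d/\beta)\ln(e/\beta)$, whereas Eq.~\eqref{eq:NA} needs $n$ larger than $d/\beta^2$. On that range, for $N\ge1$, taking $r=\max\{\hR(f),1/N\}$ in Eq.~\eqref{eq:uc-local} also gives the fast rate $R(f)\le2\hR(f)+K\ell(1/n)/N$.

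\subsection{Limits of Proper Learners}
We say that a learner \emph{incurs} excess risk $\epsilon$ if, for some $P$ and $Q$, its excess risk is at least $\epsilon$ with probability greater than $\delta$.

\begin{theorem}
\label{thm:proper}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For each range with $\alpha\le1/2$ there is a finite class of dimension $d$ on which, for all $m,n,\delta$, every proper learner incurs excess risk $c\min\big\{1,\sqrt{D/m}+\gamma^{-1}\sqrt{\beta\,\ell(\beta)/n}\big\}$.
\item[(b)] If $\beta\le1/3$, every proper learner for $\F_{\rm lin}$ incurs excess risk $c\min\big\{1,\gamma^{-1}\sqrt{\beta D/n}\big\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proper}. An empirical risk minimizer has excess risk at most $2\sup_f|R(f)-\hR(f)|$. Hence part (a) shows that Eq.~\eqref{eq:uc}, truncated at $1$, is tight when $\alpha\le1/2$. Tightness for $\alpha>1/2$ follows from the reflection identity
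\begin{equation}
R_{[\alpha,\beta]}(f)=1-R_{[1-\beta,1-\alpha]}(-f),
\label{eq:reflect}
\end{equation}
which also holds for $\hR$. Part (b) applies to every method that returns a linear scoring function, including the linear support vector algorithms of \cite{NA}. To do better we must leave the class $\F$.

\section{Layered Approach for Partial AUC in $[\alpha,\beta]$}
\label{sec:main}
We now prove our main result, which is Eq.~\eqref{eq:intro}.

\begin{theorem}
\label{thm:main}
For every class $\F$ of dimension $d$ and all $0\le\alpha<\beta\le1$, there is a learner such that, for all $P$ and $Q$, with probability at least $1-\delta$ its output $g$ satisfies
\[
R(g)\le\inf_{f\in\F}R(f)+K\sqrt{\frac{d+\ln(1/\delta)}{\min\{m,n\beta\}}}.
\]
\end{theorem}

In this section $\epsilon=\sqrt{D/N}$ and $J=\lceil\log_2(1/\epsilon)\rceil$. We assume that $\epsilon$ is smaller than a suitable absolute constant, since otherwise the theorem is trivial.

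\textbf{From tests to sets.} Attach a seed to every instance, keeping the names $P,Q$ for the resulting distributions. Represent a threshold test $h$ of $f$ by the set $\{(x,\xi):\xi<h(x)\}$, which has measures $Ph$ and $Qh$. These sets form a chain $\cC_f$ that contains $\emptyset$. Each is determined by two level sets and a set $\{\xi<\nu\}$. Thus $\cC=\bigcup_{f\in\F}\cC_f$ has at most $(s+1)(es/d)^{2d}$ traces on $s\ge d$ points, and its VC dimension is at most $Kd$. If $Q(f=t)=0$ for all $f$ and $t$, then each $h_{f,u}$ is already the indicator of a level set. In that case we can omit the seeds and let $\cC_f$ be the chain of level sets.

\subsection{Pooling a Scoring Function on Layers}
\label{sec:pool}
Let $A_1,\dots,A_J$ be disjoint sets, which we call \emph{layers}, and let $f\in\F$. Let $\cH$ be the convex set of functions
\[
h=h_1+\dots+h_J,\qquad h_j\in\conv\{\1_{A_j\cap C}:C\in\cC_f\}.
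\]
Such a function may threshold $f$ differently on each layer. Define the \emph{pooled curve}
\[
\hrho(u)=\max\{\hP h:h\in\cH,\ \hQ h\le u\}\quad(u\ge0),\qquad \hrho(u)=0\quad(u<0).
\]
It is nondecreasing, takes values in $[0,1]$, and is concave on $[0,\infty)$.

We next define a scoring function that follows this curve. For each $j$, consider the finitely many points $(\hQ(A_j\cap C),\hP(A_j\cap C))$ with $C\in\cC_f$. Follow the upper boundary of their convex hull from the origin for as long as its slope is positive; the first edge may be vertical. The vertices visited are realized by sets $\emptyset=C_{j,0}\subset C_{j,1}\subset\cdots$ in $\cC_f$. The \emph{pooled score} $g$ is the slope of the $i$-th edge on $A_j\cap(C_{j,i}\setminus C_{j,i-1})$, and is $0$ everywhere else. It takes values in $[0,\infty]$; applying $\arctan$ makes it real without changing its tests.

\begin{prop}
\label{prop:pool}
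Let $h=\1(g>\lambda)+\nu\1(g=\lambda)$ be a threshold test of the pooled score.
\begin{enumerate}
\item[(i)] If $0<\lambda<\infty$, then $h\in\cH$, it maximizes $\hP-\lambda\hQ$ over $\cH$, and $\lambda\hQ h_j\le\hP h_j$ for each $j$.
\item[(ii)] If $\lambda=\infty$, then $h\in\cH$ and $\hQ h=0$.
\item[(iii)] The function $\1(g>0)$ lies in $\cH$ and maximizes $\hP$ over $\cH$.
\end{enumerate}
\end{prop}
\begin{proof}
Slopes decrease along each boundary. So for $\lambda>0$, the restriction of $h$ to $A_j$ is a convex combination of the indicators of at most two consecutive sets $A_j\cap C_{j,i}$. For finite $\lambda$, an edge increases $\hP-\lambda\hQ$ exactly when its slope exceeds $\lambda$, and leaves it unchanged when its slope equals $\lambda$. Hence $h_j$ is a maximizer on its layer, and comparison with the zero function gives $\lambda\hQ h_j\le\hP h_j$. The same argument with $\lambda=0$ gives (iii). In (ii) only vertical edges are used.
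\end{proof}

The next lemma is the reason the width of the range plays no role.

\begin{lemma}
\label{lem:shift}
Every pooled curve satisfies $\avg{\hrho(\cdot+\Delta)-\hrho(\cdot-\Delta)}\le4\Delta/\beta$ for all $\Delta\ge0$.
\end{lemma}
\begin{proof}
The curve is monotone with values in $[0,1]$, so the integral of the difference is at most $2\Delta$. This suffices when $\gamma\ge\beta/2$. Otherwise $u>\beta/2$ on $[\alpha,\beta]$. Concavity and nonnegativity give $\hrho(u+\Delta)\le(1+\Delta/u)\hrho(u)$ and $\hrho(u-\Delta)\ge(1-\Delta/u)\hrho(u)$. The difference is then at most $2\Delta/u\le4\Delta/\beta$.
\end{proof}

\subsection{Constructing the Layers}
The layers come from approximations to an unknown set $C^*$ of negative mass at most $\beta$. We build lists of candidates whose sizes do not depend on $\beta$. Guessing which negative examples lie in $C^*$ would add a term of order $d\ln(1/\beta)$ to the logarithm of the list size. We instead guess which \emph{batches} of negative examples miss $C^*$ altogether.

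\begin{lemma}
\label{lem:lists}
From the first $\lfloor m/2\rfloor$ positives and $\lfloor n/2\rfloor$ negatives one can construct lists of sets $\cL_1,\dots,\cL_J$, each containing $\emptyset$, with $\ln|\cL_j|\le Kj^2D$ and the following property. For each fixed $C^*\in\cC$ with $Q(C^*)\le\beta$, with probability at least $1-\delta/2$ there are $B_j^*\in\cL_j$ such that
\[
P(B^*_j\triangle C^*)\le2^{-j}\quad\text{and}\quad Q(B^*_j)\le2\beta\qquad(1\le j\le J).
\]
\end{lemma}
\begin{proof}
Fix $j$. Put $\delta_j=2^{-j}\delta/6$ and $k_j=\lceil K_1jD\rceil$, where $K_1$ is a large absolute constant. Suppose first that $\beta\le1/2$.

\emph{Construction.} Toss $s_j=\lceil k_j(2^j+1/\beta)\rceil$ independent coins with heads probability $p_j=2^j/(2^j+1/\beta)$. Let there be $a$ heads and $b$ tails. If $a>4k_j2^j$ or $b>4k_j/\beta$, set $\cL_j=\{\emptyset\}$. Otherwise take the first $a$ positives, and $64k_j$ consecutive batches of $\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ negatives each.

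For every labeling of these positives by a set in $\cC$, and every choice of $16k_j$ batches, form a sequence of length $s_j$. The labeled positives go in the positions of the heads. The first $b$ points of the chosen batches, labeled $0$, go in the positions of the tails. Apply the map of Theorem~\ref{thm:hanneke} to each such sequence that is consistent with $\cC$. Let $\cL_j$ consist of the results and $\emptyset$.

Since $k_j$ exceeds the VC dimension of $\cC$, Sauer's lemma gives $|\cL_j|\le1+(4e2^j)^{k_j}2^{64k_j}$, as required. The construction reads at most $KJD/\epsilon$ positives and $KJD/\beta$ negatives. These are available because $N=D/\epsilon^2$ and $\epsilon$ is small. The same examples may be used for all $j$.

\emph{Correctness.} Call a batch \emph{clean} if it has no point in $C^*$. Batches are clean independently, each with probability at least $1/2$. By the Chernoff bound, except with probability $2\delta_j$, the counts $a,b$ are within their limits and at least $16k_j$ of the batches are clean.

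For the analysis, extend the positives and the batches to infinite iid sequences. Fill the heads with successive positives and the tails with successive points of clean batches, and label all points by $C^*$. The points of clean batches are iid from $Q'$, the distribution $Q$ conditioned on the complement of $C^*$. The resulting sequence is therefore iid from $\mu_j=p_jP+(1-p_j)Q'$. On the event of the previous paragraph it is one of the sequences that we tried.

By Theorem~\ref{thm:hanneke}, except with probability $\delta_j$, this sequence yields a set $B_j^*$ with $\mu_j(B_j^*\triangle C^*)\le1/(2^j+1/\beta)$. Hence $P(B_j^*\triangle C^*)\le2^{-j}$ and $Q'(B_j^*)\le\beta$. It follows that $Q(B_j^*)\le Q(C^*)+Q'(B_j^*)\le2\beta$.

If $\beta>1/2$, the condition on $Q$ is vacuous, and we use all labelings of $k_j2^j$ positives and no negatives. In either case the total failure probability is at most $\sum_j3\delta_j\le\delta/2$.
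\end{proof}

A \emph{frame} is a sequence of layers $A_j=B_j\setminus(B_1\cup\dots\cup B_{j-1})$ with $B_j\in\cL_j$. For the rest of this section, $\hP$ and $\hQ$ refer to the second halves of the samples. A frame is \emph{admissible} if
\[
\hP(A_j)\le7\cdot2^{-j}\quad\text{and}\quad\hQ(A_j)\le7\beta\qquad(1\le j\le J).
\]
The learner is Algorithm~\ref{alg:main}. Its maximum exists because the frame of empty sets is admissible and only finitely many pooled curves occur.

\begin{algorithm}[t]
\caption{Layered Learner for Partial AUC in $[\alpha,\beta]$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} the two samples, $\F$, $\alpha$, $\beta$, $\delta$
\STATE Build the lists $\cL_1,\dots,\cL_J$ of Lemma~\ref{lem:lists} from the first halves of the samples
\STATE Using the second halves, choose an admissible frame and $f\in\F$ whose pooled curve maximizes $\avg{\hrho}$
\STATE \textbf{Output:} the pooled score $g$ of this frame and $f$
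\end{algorithmic}
\end{algorithm}

\subsection{Excess Risk of the Layered Learner}
Fix $f^*\in\F$ with $R(f^*)\le\inf_{\F}R+\epsilon$, and let $C^*\in\cC_{f^*}$ represent $h_{f^*,\beta}$. Condition on lists for which the conclusion of Lemma~\ref{lem:lists} holds. Let $(A_j^*)$ be the frame formed from the sets $B_j^*$. Since $A_j^*\subseteq B_j^*\setminus B_{j-1}^*$ for $j\ge2$, and $B_J^*\subseteq\bigcup_jA_j^*$, we have
\begin{equation}
P(A_j^*)\le3\cdot2^{-j},\qquad Q(A_j^*)\le2\beta,\qquad P\Big(C^*\setminus\bigcup_jA_j^*\Big)\le\epsilon .
\label{eq:good}
\end{equation}
For a large absolute constant $K_2$, put
\[
\eta_j=K_2\,j^22^{j/2}\epsilon,\qquad \zeta=\sum_{j=1}^J2^{-j}\eta_j\le K\epsilon .
\]
Since $2^J\le2/\epsilon$ and $\epsilon$ is small, $\eta_j\le1/2$ for all $j\le J$.

\begin{lemma}
\label{lem:dev}
With conditional probability at least $1-\delta/2$, the frame $(A_j^*)$ is admissible, and for every admissible frame, every $f\in\F$ and every $h$ in the corresponding set $\cH$,
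\begin{align}
|\hP h-Ph|&\le8\zeta,\label{eq:devP}\\
|\hQ h-Qh|&\le\beta\zeta+\sum_j\eta_j\min\{Qh_j,\hQ h_j\}.\label{eq:devQ}
\end{align}
\end{lemma}
\begin{proof}
Let $\cA_j$ be the family of possible $j$-th layers. It depends only on the first $j$ lists, so $\ln|\cA_j|\le Kj^3D$. For each $j$ and $A\in\cA_j$ we use four events. Each is allowed failure probability $\delta'=2^{-j}\delta/(8|\cA_j|)$, for a total of at most $\delta/2$. Note that $\ln(1/\delta')\le Kj^3D$.

The first two events say that $\hmu(A)\le2\mu(A)+p$ and $\mu(A)\le2\hmu(A)+p$, for $(\mu,p)=(P,2^{-j})$ and for $(\mu,p)=(Q,\beta)$. They follow from the Chernoff bound, because the sample size times $p$ is at least $2^{-J}N/2\ge D/(4\epsilon)\ge KJ^3D$. On these events $(A_j^*)$ is admissible by Eq.~\eqref{eq:good}. Moreover, the $j$-th layer $A$ of any admissible frame has $P(A)\le15\cdot2^{-j}$ and $Q(A)\le15\beta$.

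For each $A\in\cA_j$ that obeys these last two bounds, apply Lemma~\ref{lem:local} with $\eta=\eta_j$ and
\[
(\mu,a,p)=(P,\,15\cdot2^{-j},\,2^{-j})\qquad\text{and}\qquad(\mu,a,p)=(Q,\,15\beta,\,2^{-j}\beta).
\]
In both cases $\ln(ea/p)\le Kj$ and $s\eta_j^2p\ge K_2^2j^4D/2$, so the lemma applies when $K_2$ is large. For an admissible frame it gives
\[
|\hP h_j-Ph_j|\le8\cdot2^{-j}\eta_j,\qquad|\hQ h_j-Qh_j|\le\eta_j\big(\min\{Qh_j,\hQ h_j\}+2^{-j}\beta\big).
\]
Summing over $j$ completes the proof.
\end{proof}

The sum in Eq.~\eqref{eq:devQ} can be much larger than $\beta\epsilon$ for a general $h\in\cH$. We will need it only when $\lambda$ times the negative mass of each $h_j$ is at most its positive mass, where $\lambda$ is the slope of the curve. In that case $\lambda$ times the sum is $O(\zeta)$. The next two propositions hold on the event of Lemma~\ref{lem:dev}.

\begin{prop}
\label{prop:sound}
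Let $g$ and $\hrho$ be the pooled score and curve of an admissible frame and some $f\in\F$. Then $\ROC_g(u)\ge\hrho(u-\beta\zeta)-15\zeta$ for all $u\in[0,1]$ with $u\ne\beta\zeta$.
\end{prop}
\begin{proof}
For $u<\beta\zeta$ there is nothing to prove. Let $u>\beta\zeta$, and let $h=h_{g,u}$ have threshold $\lambda\in[0,\infty]$. Recall that $Qh=u$. If $\lambda=\infty$, then Proposition~\ref{prop:pool}(ii) and Eq.~\eqref{eq:devQ} give $u\le\beta\zeta$, a contradiction. If $\lambda=0$, then Proposition~\ref{prop:pool}(iii) and Eq.~\eqref{eq:devP} give $Ph\ge P(g>0)\ge\sup\hrho-8\zeta$.

Now let $0<\lambda<\infty$, and take any $h'\in\cH$ with $\hQ h'\le u-\beta\zeta$. By Proposition~\ref{prop:pool}(i), Eq.~\eqref{eq:devQ} and admissibility,
\[
\hP h'-\hP h\le\lambda(\hQ h'-\hQ h)\le\lambda(Qh-\hQ h-\beta\zeta)\le\sum_j\eta_j\lambda\hQ h_j\le\sum_j\eta_j\hP h_j\le7\zeta .
\]
Thus $\hrho(u-\beta\zeta)\le\hP h+7\zeta\le Ph+15\zeta$.
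\end{proof}

\begin{prop}
\label{prop:complete}
Let $\hrho^{\,*}$ be the pooled curve of $(A_j^*)$ and $f^*$. Then $\hrho^{\,*}(u+\beta\zeta)\ge\ROC_{f^*}(u)-\epsilon-11\zeta$ for all $u\in[0,\beta]$.
\end{prop}
\begin{proof}
Let $\lambda\in[0,\infty)$ be a supergradient of the concave function $\hrho^{\,*}|_{[0,\infty)}$ at $u+\beta\zeta>0$. Every $h\in\cH$ has $\hP h\le\hrho^{\,*}(\hQ h)$, and hence
\begin{equation}
\hrho^{\,*}(u+\beta\zeta)\ge(\hP-\lambda\hQ)h+\lambda(u+\beta\zeta).
\label{eq:tangent}
\end{equation}
Let $C\subseteq C^*$ represent $h_{f^*,u}$. We keep only the layers on which $C$ is profitable at slope $\lambda$. That is, let $h_j=\1_{A_j^*\cap C}$ if $(P-\lambda Q)(A_j^*\cap C)\ge0$, and $h_j=0$ otherwise. By Eq.~\eqref{eq:good},
\[
(P-\lambda Q)h\ge\sum_j(P-\lambda Q)(A_j^*\cap C)\ge\ROC_{f^*}(u)-\epsilon-\lambda u .
\]
Also $\lambda Qh_j\le Ph_j\le3\cdot2^{-j}$ for each $j$. So Eqs.~\eqref{eq:devP} and~\eqref{eq:devQ} give
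\[
(\hP-\lambda\hQ)h\ge(P-\lambda Q)h-8\zeta-\lambda\beta\zeta-3\zeta .
\]
When we substitute these two bounds in Eq.~\eqref{eq:tangent}, the terms in $\lambda$ cancel and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:lists} and~\ref{lem:dev} hold together with probability at least $1-\delta$. Let $g$ and $\hrho$ be chosen by Algorithm~\ref{alg:main}. We apply in turn Proposition~\ref{prop:sound}, Lemma~\ref{lem:shift}, the maximality of $\avg{\hrho}$, Lemma~\ref{lem:shift} again, and Proposition~\ref{prop:complete}:
\begin{align*}
\avg{\ROC_g}&\ge\avg{\hrho(\cdot-\beta\zeta)}-15\zeta\ge\avg{\hrho}-19\zeta\ge\avg{\hrho^{\,*}}-19\zeta\\
&\ge\avg{\hrho^{\,*}(\cdot+\beta\zeta)}-23\zeta\ge\avg{\ROC_{f^*}}-\epsilon-34\zeta .
\end{align*}
The excess risk is therefore at most $2\epsilon+34\zeta\le K\epsilon$.
\end{proof}

\section{Pooling Approach for Partial AUC with $\alpha>1/2$}
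\label{sec:right}
Theorem~\ref{thm:main} holds for every range, but it can be improved near the right end of the ROC curve, where even a constant score has small risk. Here $v=1-\alpha$, and one layer is enough.

\begin{theorem}
\label{thm:right}
Let $\alpha>1/2$. For every class of dimension $d$ there is a learner whose excess risk is at most $K\min\{v,\sqrt{v\,\ell(v)/N}\}$ with probability at least $1-\delta$, for all $P$ and $Q$.
\end{theorem}
\begin{proof}
Let $\eta=K_3\sqrt{\ell(v)/(vN)}$ for a large absolute constant $K_3$. If $\eta>1/3$, return a constant function; its ROC curve is the diagonal and its risk is at most $v$. Otherwise apply Section~\ref{sec:pool} to the full samples, the single layer $X$, and the chain of level sets of $f$. The pooled curve $\hrho_f$ satisfies $\hrho_f(u)\ge u$ on $[0,1]$. It is the empirical ROC curve of the pooled score, all of whose tests lie in $\cH$. Return the pooled score $g$ of a maximizer $\widehat f$ of $\avg{\hrho_f}$.

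Apply Lemma~\ref{lem:local} to the complements of level sets, with $A=X$ and $p=v$. With probability at least $1-\delta$, for $\mu\in\{P,Q\}$ and every convex combination $h$ of indicators of level sets,
\[
\min\{\mu(1-h),\hmu(1-h)\}\le2v\quad\Longrightarrow\quad|\hmu h-\mu h|\le\Delta:=3\eta v .
\]
Let $u\in[\alpha,\beta]$. The largest test $h$ of $g$ with $\hQ h\le u-\Delta$ has $\hP h=\hrho_{\widehat f}(u-\Delta)\ge\hQ h\ge1-2v$. Therefore $\ROC_g(u)\ge\hrho_{\widehat f}(u-\Delta)-\Delta$.

Next, $\hrho_f(u+\Delta)\ge\ROC_f(u)-\Delta$ for each $f\in\F$. This is immediate if $\ROC_f(u)<u$, and otherwise it follows from the implication above with $h=h_{f,u}$. Two applications of Lemma~\ref{lem:shift} now bound the excess risk by $2\Delta+8\Delta/\beta\le18\Delta$.
\end{proof}

\section{Minimax Lower Bound for Partial AUC}
\label{sec:lower}
Theorems~\ref{thm:main} and~\ref{thm:right} together give, for every class and every range, excess risk at most $K\mathcal E$, where
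\[
\mathcal E=\min\Bigg\{1-\alpha,\ \sqrt{\frac{(1-\alpha)\big(d\ln\frac e{1-\alpha}+\ln\frac1\delta\big)}{\min\{m,n\beta\}}}\Bigg\}.
\]
For $\alpha\le1/2$ this is of order $\min\{1,\sqrt{D/N}\}$. It is optimal jointly in all six parameters.

\begin{theorem}
\label{thm:lower}
Let $d\ge3$. Every learner, proper or not, incurs excess risk $c\,\mathcal E$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\F$ is any class of dimension $d$, and $\alpha\le1/2$;
\item[(b)] $\F=\F_{\rm lin}$, and $[\alpha,\beta]$ is arbitrary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Uniform convergence treats the two ends of the ROC curve alike, by Eq.~\eqref{eq:reflect}, but learning does not. An improper learner avoids the factor $\ln(1/\beta)$ at the left end, and cannot in general avoid $\ln(1/(1-\alpha))$ at the right end.

\section{Conclusion and Open Questions}
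We have found the worst-case rates of uniform convergence and of learning for the partial AUC on every FPR range. At low false positive rates the optimal learner behaves as if it had $m$ positive and $n\beta$ negative examples, whatever the width of the range. Proper learners can be worse by an unbounded factor.

Three questions remain. First, can the optimal rate be reached with polynomially many calls to an optimization oracle for $\F$? Second, our learner is given $[\alpha,\beta]$; what is the price of returning one scoring function for all ranges at once? Third, Eq.~\eqref{eq:uc-local} improves when the risk is small. It would be interesting to have a version of Theorem~\ref{thm:main} that does the same without logarithms, as \cite{MQZ26} provides for classification.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}
\begin{proof}
We may assume $a\le1$. After adding an independent uniform coordinate to the space, choose $A'\supseteq A$ with $\mu(A')=a$. Let $\eta'=\eta/10$, and let $\kappa as$ be the number of sample points in $A'$. By the Chernoff bound, $|\kappa-1|\le\eta'$ with probability at least $1-\delta/2$.

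Given their number, these points are iid from $\mu(\cdot\mid A')$. Apply Theorem~\ref{thm:lls} to them and the sets $A\cap C$, with parameters $p/a$, $\eta'$ and $\delta/2$. Writing $x=\mu(A\cap C)$ and $y=\hmu(A\cap C)$, we get $|y/\kappa-x|\le\eta'(x+y/\kappa+p)$. Hence $|y-x|\le3\eta'(x+y+p)$. Since $x+y=2\min\{x,y\}+|y-x|$, this gives Eq.~\eqref{eq:rel} for indicators. It passes to convex combinations because its left side is convex in $h$ and its right side is concave.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uc}}
\label{app:uc}
\begin{proof}
\textbf{Deviations at all scales.} Consider a class of sets of VC dimension at most $d$ and a sample of size $s$ from $\mu$. We claim that the following holds with probability at least $1-\delta/2$. For every $x\in(0,1]$ there are $p\ge x$ and $\eta\le1/2$ with $\eta p\le K\omega_s(x)$ such that Eq.~\eqref{eq:rel} holds on the convex hull of the class.

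Let $\eta(p)=K_0\sqrt{\ell(p)/(sp)}$ with $K_0$ large. For each $p\in\{1,\frac12,\frac14,\dots\}$ with $\eta(p)\le1/2$, apply Lemma~\ref{lem:local} with $A=X$ and failure probability $\delta p/4$. Given $x$, let $p$ be the smallest integer power of two that is at least $\max\{x,4K_0^2\ell(x)/s\}$. If $p\le1$, then $\ell(p)\le\ell(x)$, so $\eta(p)\le1/2$ and $\eta(p)p\le K_0\sqrt{p\,\ell(x)/s}\le K\omega_s(x)$. If $p\ge2$, then Eq.~\eqref{eq:rel} is trivial with $\eta=1/2$, and $\eta p\le4K_0^2\ell(x)/s$. This proves the claim.

\textbf{Comparison of the curves.} Use the claim for $P$ and the complements of level sets at $x=r$, obtaining $(\eta_+,p)$. Use it for $Q$ and the level sets at $x=\alpha+\gamma r$, obtaining $(\eta_-,q)$. Every threshold test $h$ of every $f\in\F$ then satisfies
\[
P(1-h)\le(1+\eta_+)\hP(1-h)+\eta_+p,\qquad Qh\le(1+\eta_-)\hQ h+\eta_-q .
\]
The same holds with the population and empirical measures exchanged. By this symmetry we may assume $\hR(f)\le R(f)$, so that $\hR(f)\le r$.

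Let $\widehat F$ be one minus the empirical ROC curve of $f$, extended by $1$ to negative arguments. Let $T(u)=(u-\eta_-q)/(1+\eta_-)$. If $T(u)\ge0$, the largest test with $\hQ h\le T(u)$ has $Qh\le u$. Therefore
\[
1-\ROC_f(u)\le(1+\eta_+)\widehat F(T(u))+\eta_+p,
\]
and this is trivially true if $T(u)<0$. Since $T(u)\le u$ and $0\le\widehat F\le1$,
\[
\int_\alpha^\beta\widehat F(T(u))\,du\le(1+\eta_-)\big(\gamma\hR(f)+\alpha-T(\alpha)\big)=\gamma\hR(f)+\eta_-\big(\alpha+\gamma\hR(f)+q\big).
\]
Now $\hR(f)\le p$ and $\alpha+\gamma\hR(f)\le q$. It follows that $R(f)-\hR(f)\le2\eta_+p+3\eta_-q/\gamma$, which proves Eq.~\eqref{eq:uc-local}.

Take $r=1$. The linear terms in $\omega_m(1)$ and $\omega_n(\beta)$ can be dropped: if either exceeds its square root term, then the square root terms already make the bound exceed $1$, because $\gamma\le\beta$. This proves Eq.~\eqref{eq:uc} with $\beta$ in place of $v$. Applying it to $-\F$ and using Eq.~\eqref{eq:reflect} gives the bound with $1-\alpha$ in place of $v$. Replacing $\delta$ by $\delta/2$ completes the proof.
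\end{proof}

\subsection{Proof of Theorem~\ref{thm:proper}}
\label{app:proper}
Both lower bounds use the following variant of Fano's inequality.

\begin{lemma}
\label{lem:fano}
Let $(\mathbb P_\theta)$ be a finite family of laws for the data. Suppose each possible output is \emph{successful} for at most a fraction $\pi\le1/2$ of the values of $\theta$. If $\KL(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac1{11}\ln\frac1{\pi\delta}$ for all $\theta,\theta'$, then every randomized procedure fails with probability greater than $\delta$ for some $\theta$.
\end{lemma}
\begin{proof}
Suppose not, and let $\theta$ be uniform. The success probability is $a\ge1-\delta$ under the joint law of $\theta$ and the data. It is $b\le\pi$ under the product of their marginals. By convexity, the divergence between these two laws in either direction is at most the largest pairwise divergence. Data processing and $\pi\delta\le1/16$ then give the contradiction
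\[
\frac2{11}\ln\frac1{\pi\delta}\ge(a-b)\ln\frac{a(1-b)}{b(1-a)}\ge\frac38\ln\frac7{16\pi\delta}\ge\frac3{16}\ln\frac1{\pi\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
The term $\sqrt{D/m}$ in part (a) comes from Theorem~\ref{thm:lower}(a), whose proof does not use the present theorem. It remains to prove the terms involving $n$.

\textbf{Risk for a single positive point.} Let $P$ be the point mass at a point $x_+$, and let $\psi(u)=\min\{1,(u-\alpha)_+/\gamma\}$. For a scoring function $f$, put $y=\frac12Q(f=f(x_+))$ and $z=Q(f>f(x_+))+y$. Then $R(f)=\E\,\psi(z+yU)$, with $U$ uniform on $[-1,1]$.

If $\psi(z)\le1/2$, then $\psi(z+s)+\psi(z-s)\ge2\psi(z)$ for all $s\ge0$. This holds by convexity when $z+s\le\beta$, and because $\psi(z+s)=1$ otherwise. Together with monotonicity in $z$, it gives
\begin{equation}
R(f)\ge\min\{\psi(z),1/2\}.
\label{eq:psi}
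\end{equation}

Let $u_0=\alpha+\gamma/4$ and $0<\eta\le1/2$. Both constructions use points $x_{i,j}$ with $i\in[k]$ and $j\in[M]$. For $\theta\in[M]^k$, the distribution $Q_\theta$ gives mass $q(1-\eta)$ to each $x_{i,\theta_i}$, mass $q$ to each other $x_{i,j}$, and no mass to $x_+$. We write $\Ham$ for Hamming distance.

\textbf{Construction for (a).} Take $k=d-1$, $M=\lfloor2/\beta\rfloor$ and $q=\beta/(8k)$. Add a point $x_\top$ of mass $u_0-kq(1-\eta)$, and a point $x_\bot$ carrying the remaining mass. This is possible since $\beta/4\le u_0\le5/8$ and $kqM\le1/4$. The class consists of the functions $f_a$, $a\in[M]^k$, equal to $1$ at $x_\top$ and at each $x_{i,a_i}$, to $0$ at $x_+$, and to $-1$ elsewhere.

The level sets shatter $\{x_+,x_{1,1},\dots,x_{k,1}\}$. Only the empty level set omits $x_\top$. Only the full one contains $x_\bot$, or two points with the same index $i$. Hence the dimension is exactly $k+1=d$. The function $f_a$ has $y=0$ and $z=u_0+q\eta\,\Ham(a,\theta)$.

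\textbf{Construction for (b).} Take $k=d-2$, $M=2$ and $q=u_0/(k(1-\eta))$. In $\R^{k+1}$ let $x_+=0$, $x_{i,1}=\mathbf e_i$ and $x_{i,2}=-\mathbf e_i$. The points $x_{i,j}$ have total mass at most $3u_0\le1$. Put the remaining mass at $\mathbf e_{k+1}$.

For $f(x)=w^\top x$, let $a_i=1$ if $w_i\ge0$ and $a_i=2$ otherwise. If $w_i\ne0$, the $i$-th pair contributes $q(1-\eta)+q\eta\1(a_i\ne\theta_i)$ to $z$. If $w_i=0$, it contributes $q(1-\eta)+q\eta/2$. So $z\ge u_0+\frac12q\eta\,\Ham(a,\theta)$. The choice $w=\sum_ix_{i,\theta_i}-\mathbf e_{k+1}$ has $y=0$ and $z=u_0$.

\textbf{Conclusion.} In both cases $\beta/8\le kq\le2\beta$, and some member of the class has risk $\psi(u_0)=1/4$. By Eq.~\eqref{eq:psi}, an output with $\Ham(a,\theta)\ge k/4$ has excess risk at least $\min\{1/4,\beta\eta/(64\gamma)\}$. Call all other outputs successful.

The fraction of $\theta$ for which a fixed output succeeds is the probability that a $\mathrm{Bin}(k,1/M)$ variable exceeds $3k/4$. This is at most $\pi=\min\{1/2,M^{-k/8}\}$, since the binary divergence of $3/4$ from $1/M$ is at least $\frac18\ln M$. Also
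\[
\KL(Q_\theta^n\|Q_{\theta'}^n)\le nkq\eta\ln\frac1{1-\eta}\le4n\beta\eta^2 .
\]
So Lemma~\ref{lem:fano} applies with $\eta=\min\big\{1/2,\ c\sqrt{(k\ln M+\ln(1/\delta))/(n\beta)}\big\}$. Both parts follow, because $k\ge d/3$, $\beta\ge\gamma$, and $\ln M\ge\frac13\ln(e/\beta)$ in part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. We choose distinct points $x_{i,j}$ with $i\in[k]$ and $j\in[M]$, a further point $x_0$, and a number $b\in[\beta,1]$. For $\theta\in[M]^k$, let $G_\theta=\{x_{i,\theta_i}:i\in[k]\}$, and let $T_\theta$ consist of the other points $x_{i,j}$. Two cases cover the theorem.

\emph{Case I: $1-\alpha\ge10^{-3}$ and $\F$ is arbitrary.} Take $M=2$ and $b=\min\{1,4\beta\}$, and take all $2k+1$ points from a shattered set. Some $f_\theta\in\F$ ranks $T_\theta$ strictly above $G_\theta\cup\{x_0\}$.

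\emph{Case II: $1-\alpha<10^{-3}$ and $\F=\F_{\rm lin}$.} Here $v=1-\alpha$. Take $M=\lfloor1/v\rfloor\ge1000$ and $b=1$; the point $x_0$ will have no mass. Place $x_{i,1},\dots,x_{i,M}$ on the unit circle of the $i$-th of $k$ orthogonal planes. The linear function $f_\theta$ with weight vector $-\sum_ix_{i,\theta_i}$ ranks $T_\theta$ strictly above $G_\theta$.

\textbf{The distributions.} Let $\mu$ be uniform on the points $x_{i,j}$, and let $\mu_0$ be the point mass at $x_0$. Put $\sigma_\theta=1/M-\1_{G_\theta}$, so that $|\sigma_\theta|\le1$ and $\mu\sigma_\theta=0$. For $0<\eta\le1/24$, use the family
\begin{align*}
P&=(1+\eta\sigma_\theta)\mu,&Q&=b\mu+(1-b)\mu_0&&\text{if }m\le nb,\\
P&=\mu,&Q&=b(1-\eta\sigma_\theta)\mu+(1-b)\mu_0&&\text{if }m>nb .
\end{align*}
Bounding $\KL$ by $\chi^2$, and using $\mu\big((\sigma_\theta-\sigma_{\theta'})^2\big)\le2/M$, we find that the laws of the data have pairwise divergence at most
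\begin{equation}
4\eta^2\min\{m,nb\}/M\le16\eta^2N/M .
\label{eq:kl}
\end{equation}
In both families every $[0,1]$-valued $h$ satisfies
\begin{equation}
Ph\le Qh/b+\eta\,\mu(\sigma_\theta h),\qquad\text{with equality if }(1-b)\,\mu_0h=0 .
\label{eq:identity}
\end{equation}

For $u\in[\alpha,\beta]$ write $\tau=u/b$ and $W(u)=\min\{\tau,1-\tau\}$, and let $\overline W=\avg W$. A nonnegative concave function averages at least half its maximum. Hence $\overline W\ge10^{-3}/2$ in Case I, and $\overline W\ge v/2$ in Case II.

\textbf{The curve of $f_\theta$.} Let $h=h_{f_\theta,u}$. On the support of $P+Q$, either $h\le\1_{T_\theta}$ or $h\ge\1_{T_\theta}$. If $b<1$, only the first is possible, because $Q(T_\theta)>b/4=\beta$. In Case II the second holds, because $Q(T_\theta)\le1-1/M\le\alpha$. In particular, Eq.~\eqref{eq:identity} is always an equality for this $h$.

Under the first alternative with $M=2$, we have $\mu(\sigma_\theta h)=\mu h/2\ge\tau/2$. Under the second, $b=1$ and
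\[
\mu(\sigma_\theta h)=\Big(1-\frac1M\Big)\mu(1-h)\ge\frac{1-\tau}{2(1+\eta)}.
\]
Consequently
\begin{equation}
\ROC_{f_\theta}(u)\ge\tau+\eta W(u)/3 .
\label{eq:comp}
\end{equation}

\textbf{The curve of an arbitrary output.} Fix a scoring function $g$. If it uses a seed, all integrals below include the seed. Let $\varphi_u$ be its largest threshold test with $\mu\varphi_u\le\tau$. This test does not depend on $\theta$, and $\mu\varphi_u=\tau$. Put $Z=\mu(\sigma_\theta\varphi_u)$. Since $\mu\sigma_\theta=0$, we have $|Z|\le W(u)$. We claim that
\begin{equation}
\ROC_g(u)\le\tau+\eta Z+2\eta^2W(u).
\label{eq:any}
\end{equation}
Let $h=h_{g,u}$. In the first family $\mu h\le\tau$, so $h\le\varphi_u$ and $Ph\le\tau+\eta Z$. In the second family put $y=Ph-\tau=\mu(h-\varphi_u)$. The two tests are pointwise comparable, so $\mu|h-\varphi_u|=|y|$, and Eq.~\eqref{eq:identity} gives $y\le\eta Z+\eta|y|$. According to the sign of $y$, either $y\le\eta Z/(1-\eta)$ or $y\le\eta Z/(1+\eta)$. Both bounds are at most $\eta Z+2\eta^2|Z|$, which proves the claim.

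\textbf{Conclusion.} Let $\overline\varphi=\gamma^{-1}\int_\alpha^\beta\varphi_u\,du$, averaged also over the seed. Eqs.~\eqref{eq:comp} and~\eqref{eq:any} give
\[
R(g)-R(f_\theta)\ge\eta\big(\overline W/4-\mu(\sigma_\theta\overline\varphi)\big).
\]
Call $g$ successful if its excess risk is less than $\eta\overline W/8$. For uniform $\theta$, the variables $Y_i=1-\overline\varphi(x_{i,\theta_i})$ are independent and lie in $[0,1]$. Moreover $\mu(\sigma_\theta\overline\varphi)=\frac1{kM}\sum_i(Y_i-\E Y_i)$. So success requires
\[
\sum_{i=1}^k(Y_i-\E Y_i)\ge kM\overline W/8 .
\]
In Case I the sum is symmetric, and by Hoeffding's inequality this event has probability at most $\min\{1/2,e^{-ck}\}$. In Case II we have $\sum_i\E Y_i=k\overline W$ and $M\overline W\ge1/4$. Markov's inequality bounds the probability by $8/M$, and the Chernoff bound by $(8e/M)^{kM\overline W/8}\le M^{-k/64}$.

In both cases we may take $\pi=\min\{1/2,M^{-ck}\}$. By Eq.~\eqref{eq:kl}, Lemma~\ref{lem:fano} applies with
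\[
\eta=\min\bigg\{\frac1{24},\ c\sqrt{\frac{M(k\ln M+\ln(1/\delta))}{N}}\bigg\}.
\]
Every learner therefore incurs excess risk $\eta\overline W/8$. This is at least $c\min\{1,\sqrt{D/N}\}$ in Case I, and at least $c\min\{v,\sqrt{v\,\ell(v)/N}\}$ in Case II. Each of these is at least a constant multiple of $\mathcal E$.
\end{proof}

\end{document}
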